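# Communication vs Distributed Computation: the exact trade-off for bilinear maps under linear shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzeldin, Karmoose and Fragouli showed that $K$ MapReduce servers storing each file $r$ times can reach the optimal communication load $L^\star(r)=1/r-1/K$ with $r(K-r+1)/K$ computations per intermediate value. Yan, Yang and Wigger proved this optimal, and found the whole trade-off, when a computation returns a single intermediate value. We determine what replaces these results when the map is bilinear in a parameter and a file and can be called, as a black box, on linear combinations of its inputs. Only calls to the map are counted, and the numbers of files and output functions may be arbitrarily large. For integer $2\le r\le K-1$, the least number of computations per intermediate value at load $L^\star(r)$ is, in the limit, exactly $1+L^\star(r)$, even if the shuffle is nonlinear. For linear shuffles we find the entire storage-computation-communication region. At its corner points with $2\le r\le K-1$, a nonlinear shuffle can reduce the excess computation by a factor of at most $2r^2/(r-1)^2$.

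## I. Introduction

Replicating files across servers allows coded broadcasts, which shorten the data exchange of a distributed computation. Suppose that $K$ servers compute $Q$ output functions of $N$ files in the MapReduce framework, and that each file is stored $r$ times. Coded Distributed Computing (CDC) [2] then attains the optimal communication load $L^\star(r)=1/r-1/K$. Ezzeldin, Karmoose and Fragouli [1, Prop. 1] counted the map computations that CDC actually uses. Per intermediate value, their count is

$$c_0(r)=\frac{r(K-r+1)}{K}=1+(r-1)\Big(1-\frac rK\Big).\tag{1}$$

Yan, Yang and Wigger [3], [4] showed that (1) is optimal if each computation returns one intermediate value. Any improvement must therefore use some structure of the map.

We study maps of the form $B(\theta_q,w_n)$, where $B$ is bilinear, $\theta_q$ describes the $q$-th function and $w_n$ is the $n$-th file. Matrix products and convolutions are of this form. A small example shows why this helps. With $z_{pq}=B(\theta_p+\theta_q,w_{pq})$, a CDC packet for three receivers can be written as

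$$B(\theta_1,w_{23})+B(\theta_2,w_{13})+B(\theta_3,w_{12})=B(\theta_1+\theta_2+\theta_3,\;w_{23}+w_{13}+w_{12})-z_{23}-z_{13}-z_{12}.$$

Each correction $z_{pq}$ belongs to a file and is reused in all packets that involve this file. Once the corrections are known, the packet costs one computation. We ask for the exact limits of such savings.

The first contribution is the exact replacement for (1). For integer $2\le r\le K-1$ and suitable $N$, the load $L^\star(r)$ is reached with $1+L^\star(r)+r/Q$ computations per intermediate value. No scheme reaches it with fewer than $1+L^\star(r)$, whether its shuffle is linear or not (Propositions 1 and 2).

The second and main contribution is the whole trade-off for linear shuffles, when $N$ and $Q$ may be arbitrarily large (Theorem 3). For integer $2\le r\le K-1$, the optimal curve of computation $c$ against communication $L$ joins the points

$$c=1+\Big(1-\frac rK\Big)\frac{r-1}{g(g-1)},\qquad L=\Big(1-\frac rK\Big)\Big(1-\frac{r-1}{g}\Big),\qquad g=r,\dots,K-1,$$

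and the point $(1,1-r/K)$. Here $g$ is the number of servers served by one multicast. Thus a tighter computation budget calls for *larger* multicast groups, whereas in [1] and [3] it calls for smaller ones. For nonlinear shuffles we do not determine the curve between its end points, but we bound the possible gain at its corners (Proposition 7).

**Related Work.** The closest results are [1], [3] and [4]. For budgets below (1), the paper [1] gives a heuristic scheme and a lower bound for a restricted class of shuffles. For integer $r$, [3, Thm. 1] shows that the optimal curve in that model joins the points

$$(c,L)=\Big(1+(\ell-1)\big(1-\tfrac rK\big),\ \tfrac1\ell\big(1-\tfrac rK\big)\Big),\qquad \ell=1,\dots,r.\tag{2}$$

Our curve is strictly below (2) for all $1<c<c_0(r)$. Algebraic structure has been used before to shorten the messages, through linear dependence among intermediate values [5] or linear reduce functions [6]. We assume neither. Polynomial codes [7] apply a bilinear map to coded inputs in order to tolerate stragglers.

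Several tools are borrowed. Multiplying sums and then cancelling reusable corrections is the idea of Winograd's inner-product algorithm [8] and Pan's trilinear aggregation [9]. Our entropy bounds refine the induction in [2]. The first step of our scheme for $g>r$ is a form of communication for omniscience [10], carried out with Vandermonde codes as in the cascaded scheme of [2]. Our linear converse uses reduced polynomial bases [11] and a determinant degree count in the spirit of [12].

## II. System Model

**Notation.** We write $[a:b]=\{a,\dots,b\}$ and $\mu(m)=1-m/K$, so that $L^\star(m)=\mu(m)/m$. We abbreviate $\mathcal A\setminus\{j\}$ to $\mathcal A\setminus j$. Throughout, $K\ge3$ and $\mathbb F$ is a finite field.

**MapReduce framework.** Output function $q\in[1:Q]$ is obtained from the intermediate values

$$v_{q,n}=B(\theta_q,w_n)\in\mathbb F^T,\qquad n\in[1:N].$$

The map $B$ is $\mathbb F$-bilinear, and all servers know the parameters $\theta_q$. A scheme has four phases.

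1) *Placement Phase:* Server $k$ stores the files indexed by $\mathcal M_k$. File $n$ is stored at $m_n\ge1$ servers. The functions are partitioned into sets $\mathcal W_1,\dots,\mathcal W_K$ of size $\eta=Q/K$, and server $k$ *owns* those in $\mathcal W_k$.

2) *Map Phase:* Server $k$ performs $C_k$ computations. A computation is one call

$$B\Big(\sum_q a_q\theta_q,\ \sum_{n\in\mathcal M_k}b_nw_n\Big)=\sum_q\sum_{n\in\mathcal M_k}a_qb_n\,v_{q,n},\tag{3}$$

with coefficients in $\mathbb F$ fixed in advance. The list of results is $U_k$.

3) *Shuffle Phase:* Server $k$ broadcasts a string $X_k$ of field symbols that is a function of $U_k$. We put $X=(X_1,\dots,X_K)$. The shuffle is *linear* if each $X_k$ is an $\mathbb F$-linear function of the symbols of $U_k$.

4) *Reduce Phase:* From $U_k$ and $X$, server $k$ recovers its *row* $R_k=(v_{q,n}:q\in\mathcal W_k,\ n\in[1:N])$.

The map is a black box: a scheme must be correct for every array $(v_{q,n})$.

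*Remark 1.* The model of [1], [3] is the case in which only one $a_q$ and one $b_n$ in (3) are nonzero. As in those papers, we count only calls to the map. For example, a schoolbook product of $d\times d$ matrices takes $d^3$ multiplications, while forming the arguments in (3) takes $O(d^2)$ operations for fixed $N$ and $Q$.

**Performance metrics.**

- *Load redundancy:* $r=\frac1N\sum_n m_n$.
- *Computation load:* $c=C_{total}/(QN)$, where $C_{total}=\sum_kC_k$. We call $c-1$ the *excess computation*.
- *Communication load:* $L$ is the total length of $X$ divided by $QNT$.

A triple $(r,c,L)$ is *achievable* if, for every $\epsilon>0$, there are $N,Q,T$ and a scheme whose loads are at most $r$, $c+\epsilon$ and $L+\epsilon$.

## III. On the computation needed for optimal communication

Fix an integer $r\in[2:K-1]$. We first arrange the packets of CDC so that one correction per file suffices. We then show that, apart from these corrections, the resulting count cannot be lowered.

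**An arrangement of the CDC scheme.** For a server $i$, call a set of functions *$i$-free* if their owners are distinct and different from $i$. Take one file $w_{i,\mathcal P}$ for each server $i$ and each $i$-free set $\mathcal P$ of size $r-1$. Store it at $i$ and at the owners of $\mathcal P$. Every $r$-set of servers then holds a batch of $r\eta^{r-1}$ files, so this is the placement of [1], [2].

For each $i$-free set $\mathcal S$ of size $r$, server $i$ broadcasts

$$X_{i,\mathcal S}=\sum_{q\in\mathcal S}B(\theta_q,w_{i,\mathcal S\setminus q}).$$

The owner of $q\in\mathcal S$ stores the files in all the other terms, so it can cancel their sum and obtain its own term. If the owner of $q$ does not store $w_{i,\mathcal P}$, then $B(\theta_q,w_{i,\mathcal P})$ occurs in exactly one packet, namely $X_{i,\mathcal P\cup\{q\}}$. There are $\mu(r)QN$ such values and each packet delivers $r$ of them. Hence $L=L^\star(r)$.

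**Minimum Computations.**

**Proposition 1.** *Let $r\in[2:K-1]$, and let $N$ be a multiple of $r\binom Kr\eta^{r-1}$. Then $L^\star(r)$ is attained, with a linear shuffle, at computation load*

$$c=1+L^\star(r)+\frac rQ.\tag{4}$$

*Proof.* By repetition it suffices to treat the arrangement above. Write $\theta_{\mathcal P}=\sum_{q\in\mathcal P}\theta_q$. Every server that stores $w_{i,\mathcal P}$ computes $z_{i,\mathcal P}=B(\theta_{\mathcal P},w_{i,\mathcal P})$. This takes $rN$ computations in total. For $\mathcal A\subseteq\mathcal S$, bilinearity gives

$$\sum_{q\in\mathcal A}B(\theta_q,w_{i,\mathcal S\setminus q})=B\Big(\theta_{\mathcal S},\sum_{q\in\mathcal A}w_{i,\mathcal S\setminus q}\Big)-\sum_{q\in\mathcal A}z_{i,\mathcal S\setminus q}.$$

The sender uses this identity with $\mathcal A=\mathcal S$, and the owner of $q$ uses it with $\mathcal A=\mathcal S\setminus q$. Each of them stores the files involved and makes one further call.

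The senders thus make $L^\star(r)QN$ calls, and the receivers make $\mu(r)QN$ calls. Finally, each server directly computes the entries of its row that come from its own files, which takes $(r/K)QN$ calls in total. The four counts add up to (4). ∎

The value (4) is at most $2$. It is below (1) for every $Q$ when $3\le r\le K-2$, and for every $r\in[2:K-1]$ once $Q$ is large. In the example of [1], with $N=2520$, $K=Q=10$ and $r=5$, the total falls from $75600$ to $40320$ computations.

**Proposition 2.** *Let $r\in[2:K-1]$. Every scheme with load redundancy at most $r$, with any placement and any shuffle, satisfies $L\ge L^\star(r)$ and*

$$c\ \ge\ 1+L^\star(r)-K^2\big(L-L^\star(r)\big).$$

*Hence $(r,c,L^\star(r))$ is achievable if and only if $c\ge1+L^\star(r)$.*

The proof rests on three observations, valid for any scheme. Let the intermediate values be independent and uniform, and measure entropy in units of one value. Put

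$$h=\frac{H(X)}{QN},\qquad u=\frac1{QN}\sum_kI(X;R_k).$$

The rows are independent, so $0\le u\le h\le L$.

**Obs. 1.** We have

$$c\ge1+h-u.\tag{5}$$

Indeed, $C_k\ge H(U_k)=H(X_k)+H(U_k|X_k)\ge H(X_k)+H(R_k|X)$, and we sum over $k$.

**Obs. 2.** Let $S_j$ consist of all intermediate values of the files in $\mathcal M_j$. For a set $\mathcal A$ of servers, let $H_{\mathcal A}$ and $I_{\mathcal A}$ denote entropy and mutual information conditioned on $(R_j,S_j)_{j\notin\mathcal A}$. For $j\in\mathcal A$, let $d_j(\mathcal A)$ count the entries of $R_j$ whose file is stored only at servers in $\mathcal A\setminus j$. If $Y$ is any collection of rows other than $R_j$, then

$$H_{\mathcal A}(X|Y)\ge H_{\mathcal A}(X_j|Y)+d_j(\mathcal A)+H_{\mathcal A\setminus j}(X|Y).\tag{6}$$

To see this, note that $S_j$ determines $X_j$, so the left side is at least $H_{\mathcal A}(X_j|Y)+H_{\mathcal A}(X|Y,S_j)$. Since $(X,S_j)$ determines $R_j$, the last term equals $H_{\mathcal A}(R_j|Y,S_j)+H_{\mathcal A\setminus j}(X|Y)$. Finally, $H_{\mathcal A}(R_j|Y,S_j)=d_j(\mathcal A)$.

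The conditioning determines the messages sent from outside $\mathcal A$, so we also have

$$\sum_{j\in\mathcal A}H_{\mathcal A}(X_j|Y)\ge H_{\mathcal A}(X|Y)\tag{7}$$

for every $Y$.

**Obs. 3** (the bound of [2]). Give each entry counted in $\sum_{j\in\mathcal A}d_j(\mathcal A)$ the weight $1/m$, where $m$ is the number of copies of its file. Let $\beta(\mathcal A)$ be the total weight. Such an entry is counted in $\beta(\mathcal A\setminus j)$ for exactly $|\mathcal A|-m-1$ servers $j\in\mathcal A$. Therefore

$$(|\mathcal A|-1)\beta(\mathcal A)=\sum_{j\in\mathcal A}\big[d_j(\mathcal A)+\beta(\mathcal A\setminus j)\big].\tag{8}$$

Put $\Delta(\mathcal A)=H_{\mathcal A}(X)-\beta(\mathcal A)$. Summing (6) with $Y$ empty, and using (7) and (8), gives

$$(|\mathcal A|-1)\Delta(\mathcal A)\ge\sum_{j\in\mathcal A}\Delta(\mathcal A\setminus j).\tag{9}$$

As $\beta$ vanishes on singletons, induction gives $\Delta\ge0$. In particular,

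$$L\ge h\ge\bar\beta:=\frac1N\sum_nL^\star(m_n).\tag{10}$$

*Proof of Proposition 2.* In view of (5), we need an upper bound on $u$. Fix a server $k$. For $\mathcal A\ni k$, put $J(\mathcal A)=I_{\mathcal A}(X;R_k)$. Let $\gamma(\mathcal A)$ count the entries of $R_k$ whose file has a single copy, located in $\mathcal A\setminus k$. We claim that, for $p=|\mathcal A|\ge2$,

$$(p-1)\Delta(\mathcal A)\ge J(\mathcal A)-\gamma(\mathcal A).\tag{11}$$

If $\mathcal A=\{j,k\}$, then (6) with $Y=R_k$ gives $H_{\mathcal A}(X)\ge J(\mathcal A)+d_j(\mathcal A)$. Also $\beta(\mathcal A)=d_j(\mathcal A)+\gamma(\mathcal A)$, so (11) holds.

Now let $p\ge3$. Apply (6) with $Y=R_k$ for each $j\ne k$. For $j=k$, apply it with $Y$ empty and use $H_{\mathcal A}(X_k)\ge H_{\mathcal A}(X_k|R_k)$. Adding these inequalities, and using (7), (8) and $\Delta(\mathcal A\setminus k)\ge0$, we obtain

$$(p-1)\Delta(\mathcal A)\ge(p-2)J(\mathcal A)+\sum_{j\in\mathcal A\setminus k}\big[\Delta(\mathcal A\setminus j)-J(\mathcal A\setminus j)\big].$$

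Combine this inequality and (9) with weights $\frac1{p-2}$ and $1-\frac1{p-2}$. By the induction hypothesis,

$$(p-1)\Delta(\mathcal A)\ge J(\mathcal A)+\sum_{j\in\mathcal A\setminus k}\Big[\Delta(\mathcal A\setminus j)-\frac{J(\mathcal A\setminus j)}{p-2}\Big]\ge J(\mathcal A)-\sum_{j\in\mathcal A\setminus k}\frac{\gamma(\mathcal A\setminus j)}{p-2}.$$

The last sum equals $\gamma(\mathcal A)$, which proves (11).

Let $\pi$ be the fraction of files with a single copy. Taking $\mathcal A=[1:K]$ in (11) and summing over $k$ gives

$$K(K-1)(h-\bar\beta)\ge u-\pi.$$

The line through $(r,L^\star(r))$ and $(r+1,L^\star(r+1))$ is decreasing and is at most $L^\star(m)$ at every positive integer $m$. At $m=1$ the gap is $1-\frac2{r+1}\ge\frac13$. Hence $\bar\beta\ge L^\star(r)+\pi/3$.

It follows that $L\ge h\ge L^\star(r)$ and, since $K(K-1)\ge3$, that $u\le K(K-1)(h-L^\star(r))$. Now (5) gives the bound on $c$. The last assertion follows by letting $Q\to\infty$ in Proposition 1. ∎

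## IV. The Optimal Communication-Computation Trade-off for Linear Shuffles

How much communication is needed when the budget is below $1+L^\star(r)$? Define the triples

$$\mathbf p(m,g)=\Big(m,\ \ 1+\mu(m)\frac{m-1}{g(g-1)},\ \ \mu(m)\Big(1-\frac{m-1}g\Big)\Big)$$

for integers $2\le m\le g\le K-1$, and $\mathbf p(m,\infty)=(m,1,\mu(m))$ for $m\in[1:K]$.

**Theorem 3.** *In the model of Section II, a triple $(r,c,L)$ is achievable with linear shuffles if and only if it is coordinatewise at least a convex combination of the triples $\mathbf p(m,g)$ and $\mathbf p(m,\infty)$. The loads of every scheme with a linear shuffle satisfy this condition, for all $N,Q,T$ and all placements.*

**Lower Bound on Communication load.** A receiver may combine any number of transmissions, so a general linear shuffle has no visible multicast groups. The next lemma extracts integers $g_t$ that play the role of group sizes.

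**Lemma 4.** *Let $V=V_1\oplus\dots\oplus V_K$ be a finite-dimensional vector space, with projections $\mathrm{pr}_k$. Let $\sigma_j$ and $f_j$, $j\in[1:K]$, be linear maps on $V$, and put $f=(f_1,\dots,f_K)$. Assume that for every $j$:*

*(i) $\sigma_j(V_j)=0$ and $\ker\sigma_j=\bigoplus_k(V_k\cap\ker\sigma_j)$;*

*(ii) $\ker\sigma_j\subseteq\ker f_j$;*

*(iii) if $\sigma_jv=0$ and $fv=0$, then $\mathrm{pr}_jv=0$.*

*Put $Z=\ker f$, $P=\bigoplus_k\mathrm{pr}_kZ$, $e=\dim(P/Z)$ and $\Omega=\sum_j\operatorname{rank}\sigma_j-\dim V$. Then there are integers $g_1,\dots,g_e\in[1:K-1]$ such that*

$$\sum_t(g_t-1)=\dim Z,\qquad\sum_tg_t(g_t-1)\le\Omega.$$

*Consequently, for every integer $i\ge1$,*

$$\dim Z\le\frac{i-1}2\,e+\frac{\Omega}{2i}\qquad\text{and}\qquad\dim Z\le(K-2)e.\tag{12}$$

*Proof.* Extending the field preserves the hypotheses and all dimensions. We may thus choose distinct $\alpha_1,\dots,\alpha_K\in\mathbb F$. We use the following consequence of the Smith normal form. The $\mathbb F[z]$-module generated by the columns of a nonsingular $d\times d$ polynomial matrix has codimension in $\mathbb F[z]^d$, over $\mathbb F$, equal to the degree of the determinant.

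*Step 1: polynomial bases.* Put $P_k=\mathrm{pr}_kZ$ and

$$E_k=\{v\in P_k[z]:\ \sigma_jv(\alpha_j)=0\text{ for all }j\ne k\}.$$

By (i), its elements also satisfy $\sigma_kv(\alpha_k)=0$. By interpolation, the module $E_k$ has codimension $\sum_j\dim\sigma_j(P_k)$ in $P_k[z]$.

Choose a basis of $E_k$ with the least sum of degrees. Its leading coefficient vectors are independent, since a dependence would let us lower the largest degree involved. Its degree sum is therefore the degree of its determinant, which is the codimension of $E_k$.

List the bases of all the $E_k$ together as $v_s$, $s\in[1:\dim P]$. Let $v_s\in E_{k(s)}$ have degree $\delta_s$. By (i),

$$\sum_s\delta_s=\sum_j\dim\sigma_j(P).\tag{13}$$

The module $E_k$ contains $\prod_{j\ne k}(z-\alpha_j)\,v$ for every $v\in P_k$. This has two consequences. First, the vectors $v_s(\alpha_k)$ with $k(s)=k$ span $P_k$, and so form a basis of it. Second, $\delta_s\le K-1$ for all $s$. Indeed, the leading coefficients are independent, so these products of degree $K-1$ are combinations of basis elements of degree at most $K-1$. As the products have full rank, every basis element must occur.

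*Step 2: a counting inequality.* Put $y_s=f(v_s)$, a polynomial vector of degree at most $\delta_s$. By (ii), every coordinate of $y_s$ that belongs to $f_j$ vanishes at $\alpha_j$.

Let $\mathcal I$ be any set of indices. Let $\mathcal J\subseteq\mathcal I$ be maximal such that $(y_t)_{t\in\mathcal J}$ is independent over $\mathbb F(z)$. Let $M$ be the module generated by the $y_s$, and $M'$ the module generated by the $(z-\alpha_{k(s)})y_s$, where $s\in\mathcal I$.

The $y_s$, $s\in\mathcal I$, are $\mathbb F$-independent modulo $M'$. To see this, suppose that $\sum\lambda_sy_s=\sum p_s(z)(z-\alpha_{k(s)})y_s$ with $\lambda_s\in\mathbb F$. Then

$$v=\sum_{s\in\mathcal I}\big(\lambda_s-p_s(z)(z-\alpha_{k(s)})\big)v_s$$

satisfies $fv(\alpha_k)=0$ and $\sigma_kv(\alpha_k)=0$ for every $k$. By (iii), $\sum_{k(s)=k}\lambda_sv_s(\alpha_k)=0$. Step 1 now shows that all $\lambda_s$ vanish. Thus $\dim(M/M')\ge|\mathcal I|$.

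Choose $|\mathcal J|$ coordinates on which $(y_t)_{t\in\mathcal J}$ has nonzero determinant, and let $\rho$ be the projection onto them. It is injective on $M$. The module $\rho(M')$ contains the columns $(z-\alpha_{k(t)})\rho y_t$, $t\in\mathcal J$, so its codimension is at most $\sum_{t\in\mathcal J}(\delta_t+1)$. Therefore

$$|\mathcal I|+\operatorname{codim}\rho(M)\le\sum_{t\in\mathcal J}(\delta_t+1).\tag{14}$$

Each chosen coordinate vanishes at a fixed point $\alpha_j$ throughout $M$. So $\operatorname{codim}\rho(M)\ge|\mathcal J|$, and

$$|\mathcal I|\le\sum_{t\in\mathcal J}\delta_t.\tag{15}$$

When $\mathcal I$ is the full index set we can say more. Then $|\mathcal I|=\dim Z+e$ and $|\mathcal J|=\dim f(P)=e$, and $\rho$ identifies $f(P)$ with $\mathbb F^e$. The conditions that the $f_j$-coordinates vanish at $\alpha_j$, for all $j$, have codimension $\sum_j\dim f_j(P)$ in $f(P)[z]$. In this case (14) gives

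$$\dim Z+\sum_j\dim f_j(P)\le\sum_{t\in\mathcal J}\delta_t.\tag{16}$$

*Step 3: groups.* Process the indices in order of nondecreasing degree. If $y_s$ is outside the $\mathbb F(z)$-span of its predecessors, let $s$ start a new group as its *leader*. Otherwise, add $s$ to a group whose leader $t$ currently has fewer than $\delta_t$ members, counting $t$ itself. Such a group exists by (15), applied to $s$ and its predecessors.

This gives $e$ groups. Let $\mathcal J$ be the set of leaders, and let $g_t$ be the size of the group of $t$. Since (15) for $\mathcal I=\{t\}$ gives $\delta_t\ge1$, we have $1\le g_t\le\delta_t\le K-1$. Also $\sum_t(g_t-1)=\dim P-e=\dim Z$. Every member $s$ of the group of $t$ has $\delta_s\ge\delta_t\ge g_t$, so

$$\sum_tg_t(g_t-1)\le\sum_{s\notin\mathcal J}\delta_s.\tag{17}$$

*Step 4: comparison with $\Omega$.* The space $(P\cap\ker f_j)/(P\cap\ker\sigma_j)$ embeds in $\ker f_j/\ker\sigma_j$. Hence

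$$\dim\sigma_j(P)-\dim f_j(P)\le\operatorname{rank}\sigma_j-\operatorname{rank}f_j.$$

Sum over $j$, and use (13) and $\sum_j\operatorname{rank}f_j\ge\dim V-\dim Z$. This gives

$$\sum_s\delta_s-\sum_j\dim f_j(P)\le\Omega+\dim Z.$$

Adding (16) yields $\sum_{s\notin\mathcal J}\delta_s\le\Omega$. With (17), this proves the claim about the $g_t$.

Finally, $(g-i)(g-i-1)\ge0$ for all integers $g$ and $i$. For $i\geq1$ this is the same as $g-1\le\frac{i-1}2+\frac{g(g-1)}{2i}$. Summing over the groups gives the first bound in (12). The second follows from $g_t\le K-1$. ∎

*Proof of the converse in Theorem 3.* Take a scheme with a linear shuffle and loads $(r,c,L)$. Let $V_k$ be the space of arrays supported on the entries with $q\in\mathcal W_k$ and $n\notin\mathcal M_k$. Let $\sigma_j$ restrict an array to the files in $\mathcal M_j$, and let $f_j$ map it to $X_j$.

Conditions (i) and (ii) are immediate. Condition (iii) holds because server $j$ cannot distinguish such an array from the zero array. Counting entries gives

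$$\frac{\dim V}{QNT}=\frac1N\sum_n\mu(m_n),\qquad\frac\Omega{QNT}=\frac1N\sum_n\mu(m_n)(m_n-1).$$

Moreover, $\dim V-\dim Z\le LQNT$.

To bound $e$, let $Z^0$ be the kernel of the shuffle on the space of *all* arrays, and let $P^0$ be the direct sum of its projections onto the rows. Given $X$, a uniform array is uniform on a coset of $Z^0$. Therefore $(h-u)QNT=\dim(P^0/Z^0)$. Since $P\subseteq P^0$ and $P\cap Z^0=Z$, inequality (5) gives $e\le(c-1)QNT$.

Write $\phi_i(m)=\mu(m)\big(1-\frac{m-1}{2i}\big)$. Then (12) becomes

$$L+\frac{i-1}2(c-1)\ge\frac1N\sum_n\phi_i(m_n),\qquad L+(K-2)(c-1)\ge\mu(r).$$

By (5), $c\ge1$, which settles the case $r=K$. Otherwise write $r=m+\tau$ with $m\in[1:K-1]$ and $0\le\tau<1$. The functions $\phi_i$ and $L^\star$ are convex, so the bounds above and (10) imply

$$L\ge(1-\tau)L^\star(m)+\tau L^\star(m+1),\tag{18}$$

$$L+\tfrac{i-1}2(c-1)\ge(1-\tau)\phi_i(m)+\tau\phi_i(m+1),\qquad i\in[m:K-2],\tag{19}$$

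$$L+(K-2)(c-1)\ge\mu(r).\tag{20}$$

Extend the notation by $\mathbf p(1,g)=\mathbf p(1,\infty)$ and $\mathbf p(K,g)=\mathbf p(K,\infty)$ for all $g$, and by $\mathbf p(m+1,m)=\mathbf p(m+1,m+1)$. Define

$$\bar{\mathbf p}(g)=(1-\tau)\,\mathbf p(m,g)+\tau\,\mathbf p(m+1,g),\qquad g=m,\dots,K-1,\infty.$$

These triples have redundancy $r$, and their computation loads are nonincreasing and end at $1$. Substitution shows that:

- (18) is tight at $\bar{\mathbf p}(m)$;
- (19) is tight at $\bar{\mathbf p}(i)$ and $\bar{\mathbf p}(i+1)$;
- (20) is tight at $\bar{\mathbf p}(K-1)$ and $\bar{\mathbf p}(\infty)$.

If $c$ is at least the computation load of $\bar{\mathbf p}(m)$, then $(r,c,L)\ge\bar{\mathbf p}(m)$ by (18). Otherwise $c$ lies between the computation loads of two consecutive triples. Then (19) or (20) places $(r,c,L)$ on or above the segment joining them. The region in the theorem is closed, so it also contains every triple achievable with linear shuffles. ∎

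**Pooled-CDC (P-CDC).** We first design the scheme in a more generous model. A *relaxed scheme* has $Q=K$, and a computation at server $j$ may return *any* linear combination $\sum_k\sum_{n\in\mathcal M_j}\lambda_{k,n}v_{k,n}$. The next lemma shows that this freedom can be simulated at vanishing cost.

**Lemma 5.** *Suppose that a relaxed scheme with a linear shuffle has $N_0$ files and loads $(r,c,L)$. Then for every $\eta\ge1$ there is a scheme as in Section II, with a linear shuffle, $Q=K\eta$ and $N=N_0\eta^{K-1}$, whose loads are $(r,\ c+rK/Q,\ L)$.*

*Proof.* Let server $k$ own the parameters $\theta_{k,1},\dots,\theta_{k,\eta}$. Replace file $n$ by files $w_{n,\mathbf b}$, $\mathbf b\in[1:\eta]^{K-1}$, stored at the same servers. For $\mathbf a\in[1:\eta]^K$, let $\mathbf a_{-k}$ be $\mathbf a$ with coordinate $k$ deleted. For each $\mathbf a$, run one copy of the relaxed scheme on the values

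$$v^{\mathbf a}_{k,n}=B(\theta_{k,a_k},w_{n,\mathbf a_{-k}}).$$

Every intermediate value occurs in exactly one copy. Define

$$z_{k,n,\mathbf a_{-k}}=B\Big(\sum_{l\ne k}\theta_{l,a_l},\ w_{n,\mathbf a_{-k}}\Big).$$

This does not depend on $a_k$, so there are $K$ such corrections per file. Every server computes them for all its files, at a total cost of $rKN$. Any combination required in copy $\mathbf a$ then takes one call, because

$$\sum_{k,n}\lambda_{k,n}v^{\mathbf a}_{k,n}=B\Big(\sum_l\theta_{l,a_l},\ \sum_{k,n}\lambda_{k,n}w_{n,\mathbf a_{-k}}\Big)-\sum_{k,n}\lambda_{k,n}z_{k,n,\mathbf a_{-k}}.$$

The $\eta^K$ copies together use $cQN$ such calls and send $LQNT$ symbols. ∎

*Proof of achievability in Theorem 3.* The triple $\mathbf p(m,\infty)$ is attained by computing each value once, at its owner when possible, and sending the missing values uncoded.

Now fix integers $2\le r\le g\le K-1$. We construct a relaxed scheme with loads $\mathbf p(r,g)$. Assume first that $\mathbb F$ contains distinct elements $\xi_1,\dots,\xi_{g-1}$. Let $G=(\xi_t^{\,s-1})_{s,t\in[1:g-1]}$. Let $G_1$ be its first $g-r$ rows and $G_2$ its last $r-1$ rows. The matrix $G$ is invertible, and so is any square submatrix formed by $g-r$ columns of $G_1$.

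There is one round for each ordered tuple $(i,k_1,\dots,k_g)$ of distinct servers. Server $i$ is the sender, and the others are the receivers.

1) *Selection.* For a receiver $k$, arrange the other $g-1$ receivers in a cycle, in the order of the tuple. For $t\in[1:g-1]$, let $\mathcal T_{k,t}$ consist of $i$ and the $r-1$ consecutive receivers starting at position $t$. Select a value $v_{k,n}$, not selected before, whose file is stored exactly at $\mathcal T_{k,t}$. These $g-1$ values form a column $\mathbf x_k$.

By symmetry, every pair $(k,\mathcal T)$ with $|\mathcal T|=r$ and $k\notin\mathcal T$ is requested equally often over all rounds. We store that many files at each $r$-set of servers. Every missing value is then selected exactly once.

2) *Transmission.* The sender stores all files used in the round. It computes and broadcasts $G_1\mathbf x_k$ for every receiver $k$, followed by $\sum_kG_2\mathbf x_k$. This takes $g(g-r)+r-1$ computations and as many transmitted values.

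3) *Decoding.* A receiver $j$ stores the files of exactly $r-1$ entries of each $\mathbf x_k$, $k\ne j$. The other $g-r$ entries are linear functions of these entries and of $G_1\mathbf x_k$. Hence $\sum_{k\ne j}G_2\mathbf x_k$ is a linear function of the broadcasts, plus a column of $r-1$ linear combinations of values from files stored at $j$. Server $j$ obtains this column with $r-1$ relaxed computations. It then knows $G_1\mathbf x_j$ and $G_2\mathbf x_j$, and so recovers $\mathbf x_j$.

A round delivers $g(g-1)$ values. It uses $g(g-r)+r-1=(g-1)(g-r+1)$ transmissions and $g(g-1)+r-1$ computations. The missing values are a fraction $\mu(r)$ of all values, and the others are computed once by their owners. The loads are therefore $\mathbf p(r,g)$.

If $\mathbb F$ is too small, use an extension $\mathbb E$ of degree $d$. Replace each file by $d$ files, and regard their $d$ values for a given function as one element of $\mathbb E^T$. An $\mathbb E$-linear combination consists of $d$ combinations over $\mathbb F$, so the loads are unchanged.

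Lemma 5 with $\eta\to\infty$ now shows that $\mathbf p(r,g)$ is achievable. Convex combinations are obtained by running schemes with the same $Q$ on disjoint sets of files. The weights are approximated by rationals, rounding in favour of a scheme of least redundancy. ∎

**Comparison with the earlier curve.** Fix an integer $r\in[2:K-1]$. Both curves start at $(c,L)=(1,\mu(r))$. The curve (2) has slope at least $-1/2$ and stays above $L^\star(r)$ until $c=c_0(r)$. Ours lies on or below the chord of slope $-(r-1)$ that ends at $(1+L^\star(r),L^\star(r))$. It is thus strictly lower for $1<c<c_0(r)$. For $K=10$ and $r=5$, the least computation loads are as follows.

| $L$ | $1/10$ | $1/6$ | $3/14$ | $1/4$ | $5/18$ | $1/2$ |
|---|---|---|---|---|---|---|
| One value per computation [3] | $3$ | $2$ | $12/7$ | $3/2$ | $13/9$ | $1$ |
| Theorem 3 | $11/10$ | $16/15$ | $22/21$ | $29/28$ | $37/36$ | $1$ |

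Lemma 4 also shows that, with a linear shuffle, combining files alone gives no gain over (2).

**Proposition 6.** *Suppose that the shuffle is linear and that every call (3) has only one nonzero $a_q$, while the $b_n$ are arbitrary. Then for every integer $i\ge1$,*

$$L\ge\frac{2\mu(r)}{i+1}-\frac{c-1}{i(i+1)}.$$

*For integer $r$ and $i\in[1:r-1]$, these are the lines through consecutive points of (2).*

*Proof.* Let $\sigma_j$ map an array to $U_j$, and let $f_j$ map it to $X_j$. Let $V_k$ consist of the arrays that are supported on row $k$ and annihilated by $\sigma_k$. Each call involves a single row, so the restrictions of these maps to $V$ satisfy (i)–(iii).

We have $\dim V\ge\mu(r)QNT$. The ranks of the maps $\sigma_j$ on their own rows add up to $QNT-\dim V$, and their ranks on all arrays add up to at most $cQNT$. Hence $\Omega\le(c-1)QNT$. Also $e\le\dim V-\dim Z\le LQNT$. Now (12) gives $\mu(r)-L\le\frac{i-1}2L+\frac{c-1}{2i}$, which is the claim. ∎

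**Nonlinear shuffles.** For integer $r\in[2:K-1]$, Proposition 2 shows that the end point $g=r$ of our curve is optimal among all shuffles. The next bound shows the same for the end point $c=1$, and limits the possible gain in between.

**Proposition 7.** *Let $r\in[2:K-1]$. Every scheme with load redundancy at most $r$ and $L<\mu(r)$ satisfies*

$$c-1\ge\frac{(\mu(r)-L)^2}{2r\,\mu(r)}.$$

*In particular, the excess computation of $\mathbf p(r,g)$ is at most $2r^2/(r-1)^2$ times that of any scheme with no larger redundancy and communication load.*

*Proof.* Order the servers as $k_1,\dots,k_K$ and fix $t\in[1:K-1]$. Let $Y$ consist of the rows of $k_{t+1},\dots,k_K$. Independence of the rows and $t$ applications of (6) give

$$H(X)=I(X;Y)+H(X|Y)\ge\sum_{p>t}I(X;R_{k_p})+\sum_{p\le t}d_{k_p}(\{k_p,\dots,k_K\}).$$

Averaging over all orders, we get

$$Kh\ge(K-t)u+\sum_{p\le t}\nu_p,\qquad \nu_p=\frac1N\sum_n\binom{K-m_n}p\Big/\binom Kp.$$

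The sequence $m\mapsto\binom{K-m}p$ is convex and nonincreasing on $[0:K]$. Therefore

$$\nu_p\ge\binom{K-r}p\Big/\binom Kp\ge\mu(r)\Big(1-\frac{(p-1)r}{K-1}\Big),$$

where the second step is a union bound. By (5) and $u\le h\le L$,

$$(K-1)(c-1)\ge(K-t)(h-u)\ge\sum_{p=1}^t\Big(\mu(r)-L-(p-1)\frac{r\mu(r)}{K-1}\Big).$$

Take $t=\big\lceil\frac{(K-1)(\mu(r)-L)}{r\mu(r)}\big\rceil$, which lies in $[1:K-1]$. The sum is then a left Riemann sum for the positive part of a decreasing linear function. So it is at least the integral, which equals $\frac{(K-1)(\mu(r)-L)^2}{2r\mu(r)}$. This proves the bound.

At $\mathbf p(r,g)$, the ratio of the excess computation to this bound is $\frac{2rg}{(r-1)(g-1)}\le\frac{2r^2}{(r-1)^2}$. ∎

Two questions remain open: whether Theorem 3 holds for nonlinear shuffles, and how much of the term $r/Q$ in (4) is necessary for a fixed $Q$.
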